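\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Etr}{\mathcal{E}_{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\risks}{\{\mathrm{MSE},\,\mathrm{NRW},\,\mathrm{Reg}\}}

\title{Consistency of MaxRM Trees from Finitely Many Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regression data come from several environments, a predictor can be fitted by making its largest environment-specific risk as small as possible. \citet{Freni2025} use this principle, maximum risk minimization (MaxRM), to assign the leaf values of the trees in a random forest. They show that the resulting values are consistent for the mean squared error, the negative reward, and the regret. In this note, we give a short proof of their theorem that uses no empirical process theory. In each environment, the objective depends on the bootstrap sample only through $2T+1$ averages, where $T$ is the number of leaves, and these averages converge by Chebyshev's inequality. One argument covers all three risks. It also shows that bounded responses and non-vanishing environment proportions are unnecessary: finite second moments and diverging sample sizes are enough.
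\end{abstract}

\section{Introduction}
Suppose that a response $Y\in\R$ is to be predicted from covariates $X\in\R^p$, and that the joint law of $(X,Y)$ differs between finitely many training environments. A predictor with a small average risk may then do poorly in one of them. Maximum risk minimization (MaxRM) guards against this by optimizing for the least favorable environment. Instances are maximin regression \citep{Meinshausen2015}, group distributionally robust optimization \citep{Sagawa2020}, and minimax regret optimization \citep{Agarwal2022}.

\citet{Freni2025} bring this principle to random forests \citep{Breiman2001}. Their primary method, MaxRM-RF-posthoc, keeps the partition of each tree and refits the leaf values by MaxRM on the tree's bootstrap sample. Their main theorem says that, for a fixed partition, the fitted values approach the set of population minimizers. Their proof (Appendices~A.1 and~A.4 there) is the only one we know of, and most of it goes into a uniform law of large numbers. It symmetrizes twice, once for the sample and once for the bootstrap, applies the contraction lemma, bounds a Rademacher complexity, and controls the random environment sizes by a Chernoff bound. The regret then needs a further estimate.

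Three lines of earlier work bear on this result. The first derives the convergence of minimizers from the uniform convergence of objectives; see \citet[Chapter~5]{Shapiro2009}, \citet[Section~5]{Duchi2021}, and, for minimax problems, the discussion in \citet{Meitz2025}. That step is short and classical. \citet{Freni2025} use it, and so do we.

A second line uses the familiar fact that quadratic risks are determined by second moments. This fact underlies the analysis of maximin effects \citep{Meinshausen2015} and of worst-case principal components \citep{Fries2026}. Closest to our setting, \citet{Kennerberg2024} prove consistency for minimizers of a maximum of quadratic risks. Their theorem does not contain the one considered here, since it involves no resampling and excludes a Lebesgue null set of moment matrices. For trees with at least two leaves, all moment matrices lie in a null set, because the leaf indicators are orthogonal.

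A third line concerns laws of large numbers for the bootstrap, both for single averages and uniformly over function classes \citep{Gine1990,Arenal1996,Csorgo2003}. Writing a bootstrap average in terms of multinomial counts is standard in that literature. \citet{Bladt2026} give elementary consistency proofs for honest trees and their bootstrapped versions, and treat the numerator and the denominator of a leaf average separately. Lemma~\ref{lem:lln} below is a weak law of this known kind, proved with these two devices.

In this work, we combine these ideas into a self-contained proof of the theorem of \citet{Freni2025}, stated below as Theorem~\ref{thm:consistency}. Our contribution is the simplification; the ingredients are not new. We write each of the three maximum risks as a supremum of linear forms, with bounded coefficients, in one finite list of averages. It then remains to show that a single bootstrap average converges, which takes one variance computation. The tools listed above are not used, and no uniform law of large numbers is cited in their place. We need only Chebyshev's inequality and the fact that a continuous function attains its minimum on a compact set. The complete proof consists of Appendices~\ref{app:lemma} and~\ref{app:consistency}.

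We also record three by-products, none of which is used in that proof. The same representation of the risks gives the other theorem of \citet{Freni2025}, on mixtures of environments (Theorem~\ref{thm:mixtures}). The same variance computation gives consistency under weaker assumptions and a finite-sample bound (Proposition~\ref{prop:more}).

\subsection{Notation}
For a finite measure $Q$ on $\R^p\times\R$ and an integrable function $g$, we write $Qg\coloneqq\int g\,\mathrm{d}Q$. The squared loss of a predictor $f$ is the function $\ell_f(\bm{x},y)\coloneqq(y-f(\bm{x}))^2$. We often name a function by its formula, so that $y^2$ stands for $(\bm{x},y)\mapsto y^2$. The symbols $\mathbb{P}$, $\E$, and $\xrightarrow{p}$ refer to the data and the bootstrap draws jointly.

\section{Maximum risk minimization}\label{sec:maxrm}
We work in the following setting. It contains that of \citet{Freni2025}, whose conditions on the noise play no role here.

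\begin{setting}\label{setting}
The set $\Etr$ of training environments is finite. Each $e\in\Etr$ has a distribution $P_e$ on $\R^p\times\R$ with $P_ey^2<\infty$ and supplies $n_e\ge1$ independent observations $Z_1^e,\dots,Z_{n_e}^e$ from $P_e$. The sizes $n_e$ are deterministic, and $n\coloneqq\sum_e n_e$. Predictors belong to a nonempty class $\mathcal{F}$ of measurable functions such that $P_e\ell_f<\infty$ for all $e\in\Etr$ and $f\in\mathcal{F}$.
\end{setting}

\subsection{A common form for the risks}
The mean squared error (MSE), the negative reward (NRW), and the regret (Reg) of $f\in\mathcal{F}$ under $Q$ are
\begin{equation*}
R_Q^{\mathrm{MSE}}(f)\coloneqq Q\ell_f,\qquad
R_Q^{\mathrm{NRW}}(f)\coloneqq Q\ell_f-Qy^2,\qquad
R_Q^{\mathrm{Reg}}(f)\coloneqq Q\ell_f-\inf_{f'\in\mathcal{F}}Q\ell_{f'}.
\end{equation*}
We abbreviate $R^r_{P_e}$ to $R_e^r$. The three risks differ only in what they subtract. With the sets of \emph{baselines}
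\begin{equation*}
\mathcal{B}^{\mathrm{MSE}}\coloneqq\{0\},\qquad
\mathcal{B}^{\mathrm{NRW}}\coloneqq\{y^2\},\qquad
\mathcal{B}^{\mathrm{Reg}}\coloneqq\{\ell_{f'}:f'\in\mathcal{F}\},
\end{equation*}
we have, for all $r\in\risks$,
\begin{equation}\label{eq:sup}
R_Q^r(f)=\sup_{b\in\mathcal{B}^r}Q(\ell_f-b).
\end{equation}

\subsection{Guarantee for mixtures of environments}
By~\eqref{eq:sup}, each risk is convex in the distribution. This gives the out-of-sample guarantee of \citet[Section~2.2]{Freni2025}, which was known earlier for the MSE and the negative reward \citep[see, e.g.,][]{Sagawa2020}.

\begin{theorem}[Worst case over mixtures; \citealp{Freni2025}]\label{thm:mixtures}
Let $\mathcal{P}$ be the convex hull of $\{P_e:e\in\Etr\}$. For all $r\in\risks$ and $f\in\mathcal{F}$,
\begin{equation*}
\max_{P\in\mathcal{P}}R_P^r(f)=\max_{e\in\Etr}R_e^r(f).
\end{equation*}
In particular, the two sides have the same set of minimizers in $\mathcal{F}$.
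\end{theorem}
The proof is in Appendix~\ref{app:mixtures}.

\section{Consistency of the post-hoc leaf values}\label{sec:consistency}
We adopt the framework of \citet[Section~4]{Freni2025}. A tree has a fixed partition of $\R^p$ into measurable leaves $\mathcal{X}_1,\dots,\mathcal{X}_T$, with indicators $\mathbf{1}_t\coloneqq\mathbf{1}_{\{\bm{x}\in\mathcal{X}_t\}}$. Its leaf values $\bt$ range over a nonempty set $\Theta\subseteq\R^T$, and it predicts $h_{\bt}\coloneqq\sum_{t=1}^T\theta_t\mathbf{1}_t$. As in their Appendix~A.4, the regret is taken relative to $\mathcal{F}=\{h_{\bt}:\bt\in\Theta\}$.

The bootstrap makes $n$ uniform draws with replacement from the $n$ pooled observations, with indices independent of the data. Let $M_i^e$ count how often observation $i$ of environment $e$ is drawn. Environment $e$ thus receives a random number $s_e\coloneqq\sum_iM_i^e$ of draws, and its bootstrap measure is given by
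\begin{equation*}
\hat{P}_eg\coloneqq\frac{1}{s_e\vee1}\sum_{i=1}^{n_e}M_i^e\,g(Z_i^e).
\end{equation*}
For all $r\in\risks$, the population and empirical objectives and their sets of minimizers are
\begin{align*}
R^r(h_{\bt})&\coloneqq\max_{e\in\Etr}R^r_{P_e}(h_{\bt}), &
\Theta_0^r&\coloneqq\arg\min_{\bt\in\Theta}R^r(h_{\bt}),\\
\hat{R}^{r,*}(h_{\bt})&\coloneqq\max_{e\in\Etr}R^r_{\hat{P}_e}(h_{\bt}), &
\hat{\Theta}^{r,*}&\coloneqq\arg\min_{\bt\in\Theta}\hat{R}^{r,*}(h_{\bt}).
\end{align*}
Minimizers need not be unique, so the two sets are compared through the deviation
\begin{equation*}
d_{\subset}(A,B)\coloneqq\sup_{\bt\in A}\mathrm{dist}(\bt,B),\qquad
\mathrm{dist}(\bt,B)\coloneqq\inf_{\bt'\in B}\lVert\bt-\bt'\rVert_2^2.
\end{equation*}
\citet{Freni2025} impose three conditions.

\begin{assumption}[Compact parameter space]\label{ass:compact}
The set $\Theta$ is closed, and $\Theta\subseteq[-W,W]^T$ for some $W<\infty$.
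\end{assumption}

\begin{assumption}[Bounded responses]\label{ass:bounded}
For some $V<\infty$, every $P_e$ is concentrated on $\{|y|\le V\}$.
\end{assumption}

\begin{assumption}[Positive limiting proportions]\label{ass:proportions}
For all $e\in\Etr$, the ratio $n_e/n$ has a positive limit as $n\to\infty$.
\end{assumption}

The following is their main theorem. We prove it in Appendix~\ref{app:consistency}.

\begin{theorem}[Consistency of the leaf values; \citealp{Freni2025}]\label{thm:consistency}
Under Assumptions~\ref{ass:compact}, \ref{ass:bounded} and~\ref{ass:proportions}, for all $r\in\risks$,
\begin{equation*}
d_{\subset}(\hat{\Theta}^{r,*},\Theta_0^r)\xrightarrow{p}0\quad\text{as }n\to\infty.
\end{equation*}
Moreover, for every choice of $\hat{\bt}\in\hat{\Theta}^{r,*}$ and $\bt_0\in\Theta_0^r$,
\begin{equation*}
R^r(h_{\hat{\bt}})\xrightarrow{p}R^r(h_{\bt_0})\quad\text{as }n\to\infty.
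\end{equation*}
\end{theorem}

The proof starts by expanding the square. Since the leaves are disjoint,
\begin{equation}\label{eq:expand}
\ell_{h_{\bt}}=y^2-2\sum_{t=1}^T\theta_t\,y\mathbf{1}_t+\sum_{t=1}^T\theta_t^2\,\mathbf{1}_t.
\end{equation}
The parameter appears only in the coefficients, and the data appear only in the $2T+1$ functions $y^2$, $y\mathbf{1}_t$, and $\mathbf{1}_t$. Uniformity in $\bt$ therefore requires no probabilistic argument.

The next result shows that two of the three assumptions can be relaxed. It also shows that the elementary argument retains the order $\sqrt{T/n_e}$ of the Rademacher bounds in the original proof.

\begin{proposition}[Weaker assumptions and a finite-sample bound]\label{prop:more}
Consider Setting~\ref{setting}, and let Assumption~\ref{ass:compact} hold.
\begin{enumerate}[label=(\roman*)]
\item\label{itm:weaker} If $\min_en_e\to\infty$, both conclusions of Theorem~\ref{thm:consistency} hold.
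\item\label{itm:rate} Under Assumption~\ref{ass:bounded}, for all sample sizes and all $r$, $\hat{\bt}$, and $\bt_0$ as in Theorem~\ref{thm:consistency},
\begin{equation*}
\E\bigl[R^r(h_{\hat{\bt}})-R^r(h_{\bt_0})\bigr]\le12\,(V+W)^2\sum_{e\in\Etr}\sqrt{T/n_e}.
\end{equation*}
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:more}.

\section{Summary and future work}
The consistency of the post-hoc leaf values follows, for all three risks at once, from the convergence of $2T+1$ bootstrap averages per environment. Like the original theorem, our statements concern a fixed partition. If the partition is learned from the same sample, the functions in~\eqref{eq:expand} depend on the data and Lemma~\ref{lem:lln} no longer applies to them. It would be interesting to know how much of the elementary argument can be kept in that case.

\appendix

\section{Proofs}

\subsection{An auxiliary result}\label{app:lemma}

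\begin{lemma}[Convergence of one bootstrap average]\label{lem:lln}
Let $e\in\Etr$, and let $g$ be measurable with $P_eg^2<\infty$. If $n_e\to\infty$, then $\hat{P}_eg\xrightarrow{p}P_eg$.
\end{lemma}

\begin{proof}
Replace the random denominator of $\hat{P}_eg$ by $n_e$, that is, put
\begin{equation*}
A_e(g)\coloneqq\frac{1}{n_e}\sum_{i=1}^{n_e}M_i^e\,g(Z_i^e).
\end{equation*}
The counts are multinomial and independent of the data, with $\E[M_i^e]=1$, $\E[(M_i^e)^2]=2-1/n$, and $\E[M_i^eM_j^e]=1-1/n$ for $i\ne j$. Hence $\E[A_e(g)]=P_eg$ and $\E[A_e(g)^2]\le2P_eg^2/n_e+(P_eg)^2$, so that
\begin{equation}\label{eq:variance}
\E\bigl[(A_e(g)-P_eg)^2\bigr]\le\frac{2P_eg^2}{n_e}.
\end{equation}
By Chebyshev's inequality, $A_e(g)\xrightarrow{p}P_eg$. In particular, $s_e/n_e=A_e(1)\xrightarrow{p}1$. With probability tending to one we thus have $s_e>0$ and $\hat{P}_eg=A_e(g)/A_e(1)$, and the claim follows.
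\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixtures}}\label{app:mixtures}
Let $P=\sum_eq_eP_e$ be a convex combination. By~\eqref{eq:sup}, for all $b\in\mathcal{B}^r$,
\begin{equation*}
P(\ell_f-b)=\sum_{e\in\Etr}q_e\,P_e(\ell_f-b)\le\max_{e\in\Etr}R_e^r(f).
\end{equation*}
Taking the supremum over $b$ gives $R_P^r(f)\le\max_eR_e^r(f)$, and one of the $P_e$ attains this bound.\qed

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}
Fix $r\in\risks$. By~\eqref{eq:expand}, each of the two objectives is a maximum of finitely many polynomials in $\bt$. Both are therefore continuous and attain their minima on $\Theta$.\footnote{As usual, $\hat{\bt}$ is chosen measurably; for an arbitrary choice, the proof gives convergence in outer probability. The deviation is measurable because, with $\Theta_\epsilon$ as defined below, it is at least $\epsilon$ exactly when the empirical objective has the same infimum over $\Theta_\epsilon$ as over $\Theta$, and both infima can be taken over countable dense subsets.} We first bound the excess risk of all empirical minimizers and then deduce the convergence of the sets.

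\paragraph{Convergence of the risks.}
Let $\mathcal{G}$ be the list of the $2T+1$ functions $y^2,\,y\mathbf{1}_1,\dots,y\mathbf{1}_T,\,\mathbf{1}_1,\dots,\mathbf{1}_T$. They are square integrable by Assumption~\ref{ass:bounded}, and every $n_e$ tends to infinity by Assumption~\ref{ass:proportions}. Lemma~\ref{lem:lln} thus gives
\begin{equation*}
D\coloneqq2(1+W)^2\sum_{e\in\Etr}\sum_{g\in\mathcal{G}}\bigl|\hat{P}_eg-P_eg\bigr|\xrightarrow{p}0.
\end{equation*}
By~\eqref{eq:expand}, every loss $\ell_{h_{\bt}}$ with $\bt\in\Theta$ and every baseline $b\in\mathcal{B}^r$ is a linear combination of $\mathcal{G}$ whose coefficients are at most $(1+W)^2$ in absolute value. Hence, for all such $\bt$ and $b$ and all $e\in\Etr$,
\begin{equation}\label{eq:linear}
\bigl|\hat{P}_e(\ell_{h_{\bt}}-b)-P_e(\ell_{h_{\bt}}-b)\bigr|\le D.
\end{equation}
By~\eqref{eq:sup}, the suprema of these two terms over $(e,b)$ are $\hat{R}^{r,*}(h_{\bt})$ and $R^r(h_{\bt})$, which therefore also differ by at most $D$. So, for all $\hat{\bt}\in\hat{\Theta}^{r,*}$ and $\bt_0\in\Theta_0^r$,
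\begin{equation}\label{eq:chain}
R^r(h_{\bt_0})\le R^r(h_{\hat{\bt}})\le\hat{R}^{r,*}(h_{\hat{\bt}})+D\le\hat{R}^{r,*}(h_{\bt_0})+D\le R^r(h_{\bt_0})+2D.
\end{equation}
This shows that $R^r(h_{\hat{\bt}})\xrightarrow{p}R^r(h_{\bt_0})$.

\paragraph{Convergence of the minimizers.}
Fix $\epsilon>0$. The set $\Theta_\epsilon\coloneqq\{\bt\in\Theta:\mathrm{dist}(\bt,\Theta_0^r)\ge\epsilon\}$ is compact and contains no population minimizer. By continuity, there is a constant $\delta>0$ such that $R^r(h_{\bt})\ge R^r(h_{\bt_0})+\delta$ for all $\bt\in\Theta_\epsilon$; if $\Theta_\epsilon$ is empty, any $\delta>0$ will do. When $2D<\delta$, the chain~\eqref{eq:chain} shows that no element of $\hat{\Theta}^{r,*}$ lies in $\Theta_\epsilon$. Hence
\begin{equation*}
\mathbb{P}\bigl(d_{\subset}(\hat{\Theta}^{r,*},\Theta_0^r)>\epsilon\bigr)\le\mathbb{P}(2D\ge\delta)\to0,
\end{equation*}
and Theorem~\ref{thm:consistency} is proved.\qed

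\subsection{Proof of Proposition~\ref{prop:more}}\label{app:more}

\paragraph{Proof of~\ref{itm:weaker}.}
Assumptions~\ref{ass:bounded} and~\ref{ass:proportions} entered Appendix~\ref{app:consistency} only through Lemma~\ref{lem:lln}. In Setting~\ref{setting}, the functions in $\mathcal{G}$ are integrable, so it suffices to extend that lemma to integrable $g$. For $c>0$, let $g_c\coloneqq g\mathbf{1}_{\{|g|\le c\}}$. Applying~\eqref{eq:variance} to $g_c$, and $\E[M_i^e]=1$ to the remainder, we obtain
\begin{equation*}
\E\bigl|A_e(g)-P_eg\bigr|\le c\sqrt{2/n_e}+2P_e|g-g_c|.
\end{equation*}
Letting first $n_e$ and then $c$ tend to infinity shows that $A_e(g)\xrightarrow{p}P_eg$. We conclude by dividing by $A_e(1)$ as before.

\paragraph{Proof of~\ref{itm:rate}.}
Let $D_e$ be the supremum of $|\hat{P}_e\ell_{h_{\bt}}-P_e\ell_{h_{\bt}}|$ over $\bt\in[-W,W]^T$. Since $y^2=\ell_{h_{\bm{0}}}$, every nonzero baseline is one of these losses. Thus \eqref{eq:linear} and~\eqref{eq:chain} hold with $2\sum_eD_e$ in place of $D$, and the excess risk is at most $4\sum_eD_e$.

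The identity $A_e(g)=A_e(1)\,\hat{P}_eg$ holds even if $s_e=0$. It gives, almost surely and for all $\bt\in[-W,W]^T$,
\begin{equation*}
\bigl|\hat{P}_e\ell_{h_{\bt}}-P_e\ell_{h_{\bt}}\bigr|\le(V+W)^2\,\bigl|A_e(1)-1\bigr|+\bigl|A_e(\ell_{h_{\bt}})-P_e\ell_{h_{\bt}}\bigr|.
\end{equation*}
We expand the last term by~\eqref{eq:expand}, use $|\theta_t|\le W$, and apply~\eqref{eq:variance} to the constant $1$ and to each function in $\mathcal{G}$. Since $\sum_t\sqrt{P_e\mathbf{1}_t}\le\sqrt{T}$ by the Cauchy--Schwarz inequality,
\begin{equation*}
\E[D_e]\le\sqrt{\frac{2}{n_e}}\,\Bigl((V+W)^2+V^2+(2VW+W^2)\sum_{t=1}^T\sqrt{P_e\mathbf{1}_t}\Bigr)\le2(V+W)^2\sqrt{\frac{2T}{n_e}}.
\end{equation*}
The claim follows from $8\sqrt{2}\le12$.\qed

\end{document}
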